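# Half of the Optimum: Strict Return-on-Spend Bidding Without a Slack Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-bidder with a return-on-spend (RoS) constraint pays for overpriced ad slots out of the surplus it earns on underpriced ones. Feng, Padmanabhan, and Wang [FPW23] showed that it can attain sublinear regret without ever violating the constraint, provided that the expected surplus per query is bounded away from zero. We ask what fraction of the hindsight optimum can be secured when this assumption is dropped.

The answer is exactly one half. We give a deterministic algorithm that never violates the RoS or budget constraint and earns $(\frac12-\varepsilon)\mathsf{Opt}-O(\frac1\varepsilon\log\frac1\varepsilon)$ in expectation. It works in all truthful auctions, with bandit feedback, for i.i.d. or randomly ordered queries. No larger fraction is possible, even with a known distribution.

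For second-price auctions without a budget, we also find the optimal ratio for every known total surplus $k$. For integer $k$ it is $1-Q(k)/(2k)$, where $Q$ is Ramanujan's function.

## 1 Introduction

Advertisers commonly delegate their bidding to an agent that maximizes value subject to a budget and an RoS target. With the target normalized to one, total payment may not exceed total value. In a truthful auction, bidding the value yields a non-negative *surplus*, namely value minus payment. Bidding higher converts some of this surplus into additional value. If the constraint must hold in every outcome, surplus has to be earned before it is spent.

Feng, Padmanabhan, and Wang [FPW23] study this problem for $T$ i.i.d. queries. Their algorithm bids truthfully until it has saved about $\sqrt T\log T$, and then runs dual mirror descent. Its regret is $O(\sqrt T\log T)$ when the mean surplus $\bar\beta$ is a positive constant. They motivate this assumption by suggesting that a bidder with very little surplus has little to gain over truthful bidding.

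That is true for $\bar\beta=0$, but it fails for small positive $\bar\beta$. When many slots are priced just above their value, one unit of surplus can buy $\Omega(T)$ units of value. The saving phase may then never end, and the algorithm may earn a vanishing fraction of the optimum. This raises the question we study: *how much of the optimum can a bidder guarantee if it may never violate the constraint and is promised nothing about its surplus?*

### 1.1 Results and Techniques

Call an algorithm *safe* if it satisfies the constraints on every input.

**Theorem 1.1** (Informal; see Theorems 4.1 and 4.3). *For i.i.d. or randomly ordered truthful auctions with RoS and budget constraints, the best asymptotic competitive ratio of a safe algorithm is $1/2$.*

The additive loss in our guarantee does not depend on the horizon, the budget, or the distribution. The algorithm can also be tuned so that a single run earns $(\frac12-\varepsilon)\mathsf{Opt}-O(\sqrt{T\log T})$ on every distribution and has regret $O(\sqrt{T\log T}/(\varepsilon\bar\beta))$, without knowing $\bar\beta$ (Corollary 4.2). It therefore retains the guarantee of [FPW23].

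Our second result describes how the ratio rises from $1/2$ to $1$ as surplus becomes plentiful. Let $Q(k)=\sum_{j=1}^k \frac{k!}{(k-j)!\,k^j}$.

**Theorem 1.2** (Informal; see Theorems 5.2 and 5.3). *Consider randomly ordered second-price auctions with total surplus $k$ and no budget. A safe algorithm that is told $k$ has an optimal ratio $\gamma(k)$, given by (5.2). For integer $k$,*
$$\gamma(k)=1-\frac{Q(k)}{2k}=\frac12,\ \frac58,\ \frac{37}{54},\ \dots,\qquad 1-\gamma(k)\sim\sqrt{\frac{\pi}{8k}}.$$
*Without being told $k$, a safe algorithm can attain $\max\{1/2,\,1-18/\sqrt k\}$.*

The main idea is to treat a large surplus as an annuity. A $1/T$ fraction of it is released in each later round into an account that finances overbidding. On average, half of the surplus is released before the horizon ends, and the release rate never exceeds the hindsight-average surplus per round.

Two difficulties remain. First, the right dual variable can be arbitrarily large, and its scale is unknown. We make it inversely proportional to the account balance and use a logarithmic potential, which is insensitive to scale. Second, bandit feedback does not reveal the surplus. A bidder who overbids sees only the surplus net of the cost of overbidding, so its observed income depends on its own actions. We show that the hidden part of the surplus is worth at least as much in the analysis as it would be in the annuity.

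### 1.2 Related Work

Our bid is the Lagrangian bid of [BLM20, FPW23], with different dual variables. Much of the later work on RoS and general long-term constraints permits a sublinear violation [BBF+24, CSCM26], including work that removes Slater's condition [VFP+25, YLL26]. Such guarantees do not address our question, because on our hard instance a violation of one unit suffices to win every query.

Lucier et al. [LPSZ24] give a safe algorithm whose multipliers record the accumulated slack, an idea that we also use. Their regret bound requires regularity conditions. Their factor $1/2$ concerns the liquid welfare of a whole market.

The closest work is by Vaze and Sinha [VS25], who show that sublinear regret is impossible in general under a strict RoS constraint, which they impose on expected payment and value. We recall, but have not been able to confirm, that they also give a factor-$1/2$ guarantee for threshold allocation rules in that model. Our constraints hold on every sample path. Theorem 1.1 also covers all truthful auctions, budgets, bandit feedback, and random order.

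Online allocation with replenishment has similar prefix constraints. Ao et al. [ACSZ24] obtain regret bounds for a known distribution, with distribution-dependent constants. Chen et al. [CZM+26] treat unknown distributions whose mean replenishment is bounded below.

Spreading earned wealth over future rounds is familiar from online multiple testing [JM18]. Spending a fixed fraction of a balance appears in energy harvesting, where it also yields a factor $1/2$ for a different problem with a finite battery and an infinite horizon [SÖ16]. Finally, the rate in Theorem 1.2 parallels that of the $k$-choice secretary problem [Kle05], in which the whole capacity is available from the start.

## 2 Preliminaries

A query has a value $v\in[0,1]$, a non-decreasing right-continuous allocation rule $x:[0,\infty)\to[0,1]$, and the payment rule $p(b)=b\,x(b)-\int_0^b x$. Such an auction is truthful: for every $y\ge0$, the bid $b=y$ maximizes $y\,x(b)-p(b)$. A second-price auction with price $d$ has $x(b)=\mathbf 1\{b\ge d\}$. Right-continuity is a tie-breaking convention, which we need only when the total surplus is zero.

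For each query, define
$$f(b)=v\,x(b),\qquad g(b)=f(b)-p(b),\qquad u=g(v)\in[0,1],\qquad c(b)=u-g(b)\ge0.$$
We call $u$ the *surplus* and $c(b)$ the *cost* of the bid $b$.

In round $t$, the bidder sees $v_t$, bids $b_t$, and observes only $x_t(b_t)$ and $p_t(b_t)$. We abbreviate $f_t=f_t(b_t)$, and likewise $g_t,c_t,p_t$. The bidder knows $T$ and $\rho>0$. It maximizes $R=\sum_t f_t$ subject to
$$\sum_{t=1}^T g_t\ge0,\qquad \sum_{t=1}^T p_t\le\rho T.\tag{2.1}$$
A safe algorithm satisfies (2.1) on every sequence, with probability one if it is randomized. It must keep $\sum_{j\le t}g_j\ge0$ for all $t$, since every later query might have value zero.

**Analysis setup.** An adversary fixes $T$ queries, which arrive in uniformly random order. Guarantees in this model extend to i.i.d. inputs by conditioning on the multiset of queries. Let $\mathsf{Opt}$ be the supremum of $R$ over bids satisfying (2.1). We may assume $\mathsf{Opt}>0$. Set
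$$U_t=\sum_{j\le t}u_j,\qquad U=U_T,\qquad \beta=\frac UT,\qquad a=\frac{\mathsf{Opt}}T\le1,\qquad n_t=T-t+1.$$
We write $\mathbb E_t$ for expectation given the first $t-1$ queries.

Taking limits along nearly optimal bids assigns to each query a triple $(f^*,c^*,p^*)$ that is a limit of triples $(f(b),c(b),p(b))$. These triples are fixed before the queries are permuted, and they satisfy
$$\sum_t f_t^*=aT,\qquad \sum_t c_t^*\le\beta T,\qquad \sum_t p_t^*\le\rho T.\tag{2.2}$$

Our algorithms have a parameter $L\ge2$, and we write
$$\mathsf{Err}=\mathsf{Opt}/L+L\log L.$$
All constants in $O(\cdot)$ are absolute. Both $\sqrt{\mathsf{Opt}}$ and $L\log(1+\mathsf{Opt})$ are $O(\mathsf{Err})$, the latter because $1+\mathsf{Opt}\le L^2(1+\mathsf{Opt}/L^2)$.

We also use the following standard variance bound.

**Fact 2.1.** *The mean of $n$ draws without replacement from numbers in $[0,1]$ with average $m$ has variance at most $m/n$.*

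## 3 Bidding from an Account

This section reduces the bidding problem to deciding when to release surplus. The bidder keeps an RoS account $B_t$ and a budget account $C_t$.

**Updating the dual variables.** We set $\lambda_t=L/B_t\in(0,\infty]$ and $\mu_t=L/C_t$. If there is no budget, we set $\mu_t=0$ and omit every term involving $\rho$ or $C_t$.

**Updating the bid.** Call round $t$ *shaded* if $\mu_t>1$. In such a round the budget alone calls for a bid below the value, so we ignore the RoS constraint. Accordingly, let $\ell_t=0$ in shaded rounds and $\ell_t=\lambda_t$ otherwise.

> **Algorithm 3.1.** Start with $B_1=0$ and $C_1=\rho$. In each round $t$:
> 1. Bid $b_t=\dfrac{1+\ell_t}{\mu_t+\ell_t}\,v_t$, which means $b_t=v_t$ if $\ell_t=\infty$.
> 2. Observe the outcome, and choose a withdrawal $e_t$ and a deposit $I_t$.
> 3. Set $B_{t+1}=B_t-e_t+I_t$ and $C_{t+1}=C_t-p_t+\rho$.

A rule for Step 2 is *admissible* if it sets $e_t=0$ in shaded rounds and always satisfies
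$$0\le e_t\le c_t,\qquad I_t\ge0,\qquad \sum_{j\le t}(I_j-e_j)\le\sum_{j\le t}g_j.$$

### 3.1 Analysis of Algorithm 3.1

Fix an admissible rule. When $U>0$, let $\omega_t=\min\{\ell_t,a/\beta\}$, which is determined by the first $t-1$ queries. All our reward bounds follow from the next proposition.

**Proposition 3.1.** *Algorithm 3.1 is safe. If $U=0$, then $\mathbb ER\ge\mathsf{Opt}-O(\mathsf{Err})$. If $U>0$, fix $z,\delta>0$ and let $J_t\ge0$ be random variables with*
$$\frac{L\,I_t}{B_t+z+I_t}\ge\frac{\omega_tJ_t}{1+\delta}\quad\text{for all }t.\tag{3.1}$$
*Then*
$$\mathbb ER\ge(1-\delta)\mathsf{Opt}-\Big(\mathbb E\sum_t\omega_t(\beta-J_t-c_t+e_t)\Big)^{+}-L\log\Big(1+\frac Uz\Big)-O(\mathsf{Err}).$$

The left side of (3.1) increases with $I_t$, and $\omega_t\le L/\max\{B_t,L\beta/a\}$. Hence (3.1) holds in any round in which
$$J_t\le I_t\qquad\text{and}\qquad z+J_t\le\delta\max\{B_t,\,L\beta/a\}.\tag{3.2}$$

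### 3.2 Bound on Spending

Define $\varphi_t(\lambda,\mu)=(f_t^*-\lambda c_t^*-\mu p_t^*)^+$.

**Lemma 3.2.** *Algorithm 3.1 is safe. In every round, $e_t\le B_tf_t/L$ and $\mu_tp_t\le f_t$. If $\ell_t<\infty$, then*
$$f_t-\ell_tc_t-\mu_tp_t\ge\varphi_t(\ell_t,\mu_t).\tag{3.3}$$

*Proof.* Assume inductively that $B_t\ge0$ and $C_t\ge\rho$.

Suppose $\ell_t<\infty$. By truthfulness, $b_t$ maximizes
$$f_t(b)-\ell_tc_t(b)-\mu_tp_t(b)=(1+\ell_t)f_t(b)-(\ell_t+\mu_t)p_t(b)-\ell_tu_t.$$
The maximum is non-negative: take $b=0$ in a shaded round and $b=v_t$ otherwise. This proves (3.3). It follows that $\mu_tp_t\le f_t$ and, in unshaded rounds, that $e_t\le c_t\le B_tf_t/L$. In shaded rounds $e_t=0$.

If $\ell_t=\infty$, then $b_t=v_t$ and $\mu_t\le1$. Thus $e_t=c_t=0$ and $\mu_tp_t\le f_t$.

In both cases $B_{t+1}\ge0$ and $C_{t+1}\ge\rho$. Therefore $\sum_{j\le t}g_j\ge B_{t+1}\ge0$ and $\sum_{j\le t}p_j=(t+1)\rho-C_{t+1}\le t\rho$. ∎

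### 3.3 Bound on Reward

The first lemma compares deposits with withdrawals, each priced at roughly the current dual variable.

**Lemma 3.3.** *Let $B_1\ge0$ and $B_{t+1}=B_t-e_t+I_t$, where $I_t\ge0$ and $0\le e_t\le B_tf_t/L$. For every $z>0$, with the convention $0/0=0$,*
$$\sum_t\frac{L\,I_t}{B_t+z+I_t}\le\sum_t\frac{L\,e_t}{B_t}+\frac RL+L\log\frac{B_{T+1}+z}{B_1+z}.$$

*Proof.* Put $A=B_t+z$. Then $(B_{t+1}+z)/A\ge(1+I_t/A)(1-e_t/A)$ and $e_t/A\le f_t/L\le1/2$. We have $\log(1+y)\ge y/(1+y)$ for $y\ge0$, and $\log(1-y)\ge-y-y^2$ for $y\in[0,1/2]$. Hence
$$\log\frac{B_{t+1}+z}{B_t+z}\ge\frac{I_t}{A+I_t}-\frac{e_t}{B_t}-\frac{f_t}{L^2}.$$
Multiply by $L$ and sum over $t$. ∎

The second lemma, proved in Appendix A, says that the remaining queries resemble the whole input, uniformly over the dual variables.

**Lemma 3.4.** *Let*
$$\xi_t=\sup_{\lambda,\mu\ge0}\Big[\frac1T\sum_{j=1}^T\varphi_j(\lambda,\mu)-\frac1{n_t}\sum_{j=t}^T\varphi_j(\lambda,\mu)\Big].$$
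*Then $\sum_t\mathbb E\xi_t\le16\sqrt{\mathsf{Opt}}$.*

*Proof of Proposition 3.1.* Safety is part of Lemma 3.2, and it implies $R\le\mathsf{Opt}$.

Suppose $U>0$. Given the past, query $t$ is uniform among the remaining queries. If $\ell_t<\infty$, then (2.2) gives
$$\mathbb E_t\varphi_t(\ell_t,\mu_t)\ge(a-\ell_t\beta-\mu_t\rho)^+-\xi_t\ge a-\omega_t\beta-\min\{\mu_t\rho,a\}-\xi_t.$$
Admissibility gives $\ell_tc_t\ge Le_t/B_t+\omega_t(c_t-e_t)$. Substituting both bounds in (3.3) yields
$$\mathbb E_tf_t\ge a+\mathbb E_t\Big[\frac{Le_t}{B_t}+\omega_t(c_t-e_t-\beta)\Big]+\mathbb E_t\big[\mu_tp_t-\min\{\mu_t\rho,a\}\big]-\xi_t^+.\tag{3.4}$$
This also holds when $\ell_t=\infty$, since then $c_t=e_t=0$, $\omega_t\beta=a$, and $f_t\ge\mu_tp_t$. Appendix A shows that $\sum_t\mathbb E\xi_t^+=O(\sqrt{\mathsf{Opt}})$ as well.

To handle the last bracket, apply Lemma 3.3 to the budget account, with $\rho/a$ in place of $z$. Since $a\le1$,
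$$\frac{L\rho}{C_t+\rho/a+\rho}\ge\frac{L}{L+2}\min\{\mu_t\rho,a\}\ge\min\{\mu_t\rho,a\}-\frac{2a}L.$$
Also $C_{T+1}-C_1\le\rho T$. So the last brackets in (3.4) sum to at least $-3\mathsf{Opt}/L-L\log(1+\mathsf{Opt})=-O(\mathsf{Err})$.

Now sum (3.4), apply Lemma 3.3 to the RoS account, and use (3.1):
$$\mathbb ER\ge\mathsf{Opt}+\mathbb E\sum_t\omega_t\Big(\frac{J_t}{1+\delta}+c_t-e_t-\beta\Big)-L\log\Big(1+\frac Uz\Big)-O(\mathsf{Err}).$$
Because $c_t\ge e_t$ and $\omega_t\beta\le a$, each summand is at least $-\omega_t(\beta-J_t-c_t+e_t)/(1+\delta)-\delta a$. This proves the bound for $U>0$.

If $U=0$, then $B_t=0$ throughout, and every feasible bid vector has zero cost on every query. For $b>v$ we have $c(b)=\int_v^b(x(b)-x(y))\,dy$. By right-continuity, zero cost therefore implies $f(b)\le f(v)$, so $p_t^*=f_t^*\le f_t(v_t)$. In an unshaded round this gives
$$f_t-\mu_tp_t=(1-\mu_t)f_t(v_t)\ge\varphi_t(0,\mu_t).$$
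Thus (3.3) holds in every round with $0$ in place of $\ell_t$. The argument above, with $\omega_t=e_t=0$, gives $\mathbb ER\ge\mathsf{Opt}-O(\mathsf{Err})$. ∎

## 4 Bidding Under Strict RoS and Budget Constraints

We now specify the deposits. A gain that is small relative to the balance enters the account at once. The rest, which we call a *windfall*, is paid out as an annuity.

> **Algorithm 4.1.** Given $L\ge2$ and $\eta\in[0,1]$, run Algorithm 3.1 with the following Step 2.
> 1. Withdraw the observed deficit $e_t=(-g_t)^+$.
> 2. Split the observed gain into $d_t=\min\{g_t^+,\eta B_t\}$ and the windfall $w_t=g_t^+-d_t$.
> 3. Deposit $I_t=d_t+s_t$, where $s_t=\frac1T\sum_{j<t}w_j$.

The algorithm uses only bandit feedback and a constant number of arithmetic operations per round.

### 4.1 Analysis of Algorithm 4.1

**Theorem 4.1.** *Algorithm 4.1 is safe. For any $T$ queries in random order:*

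1. $\mathbb ER\ge(\frac12-\eta)\mathsf{Opt}-O(\mathsf{Opt}/L+L\log L)$.
2. *If $\beta\eta L\ge3$ and $L\le T$, then* $\mathbb ER\ge\mathsf{Opt}-O\big(T/(\beta L)+L\log T\big)$.

*In particular, for $\varepsilon\in(0,\frac12)$, taking $\eta=0$ and a suitable $L=\Theta(1/\varepsilon)$ gives*
$$\mathbb ER\ge\Big(\frac12-\varepsilon\Big)\mathsf{Opt}-O\Big(\frac1\varepsilon\log\frac1\varepsilon\Big).$$

We prove safety and the first bound here. The second is proved in Appendix B.

*Proof.* We first check admissibility. Since $g_t=u_t-c_t\ge-c_t$, we have $e_t\le c_t$. In a shaded round $b_t\le v_t$, so $g_t\ge0$ and $e_t=0$. Finally, $I_t-e_t=g_t+s_t-w_t$ and $\sum_{j\le t}s_j\le\sum_{j\le t}w_j$. Proposition 3.1 now gives safety and settles the case $U=0$.

Suppose $U>0$, and define
$$y_t=d_t+c_t-e_t=u_t-w_t\in[0,u_t].$$
This is the part of the surplus that bypasses the annuity, including the part the bidder never observes. We have $s_t\le U_{t-1}/T\le\beta$. So (3.2) holds with $J_t=I_t$, $z=\beta/a$, and $\delta=\eta+2/L$. Since $U/z=\mathsf{Opt}$, it suffices to prove
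$$\mathbb E\sum_t\omega_t(\beta-s_t-y_t)\le\frac{a(T+1)}2.\tag{4.1}$$

Random order gives $\mathbb E_ty_t\le\mathbb E_tu_t=(U-U_{t-1})/n_t$. Together with $s_t\le U_{t-1}/T$, this shows that
$$r_t:=\beta-s_t-\frac{n_t}T\,\mathbb E_ty_t\ge0.$$
Both $\omega_t\in[0,a/\beta]$ and $s_t$ are determined by the past, so
$$\mathbb E_t\big[\omega_t(\beta-s_t-y_t)\big]\le\omega_tr_t\le\frac a\beta\,r_t.$$
Next, $\sum_ts_t=\sum_t\frac{T-t}Tw_t$ and $w_t+y_t=u_t$. Thus, however the bids split the surplus between $w_t$ and $y_t$,
$$\mathbb E\sum_tr_t=\beta T-\mathbb E\sum_t\frac{(T-t)w_t+n_ty_t}T\le\beta T-\sum_t\frac{T-t}T\,\mathbb Eu_t=\frac{\beta(T+1)}2.$$
This proves (4.1). ∎

**Corollary 4.2.** *Let $T\ge9$, $L=\sqrt{T/\log T}$, and $\eta=\varepsilon\in(0,1]$. For i.i.d. queries with mean surplus $\bar\beta$, Algorithm 4.1 satisfies*
$$\mathbb ER\ge\Big(\frac12-\varepsilon\Big)\mathbb E\,\mathsf{Opt}-O\big(\sqrt{T\log T}\big).$$
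*If $\bar\beta>0$, its regret $\mathbb E[\mathsf{Opt}-R]$ is also $O\big(\sqrt{T\log T}/(\varepsilon\bar\beta)\big)$.*

*Proof.* The first claim is Theorem 4.1(1). If $\bar\beta\varepsilon L<6$, the second is trivial, because the regret is at most $T$. Otherwise, Theorem 4.1(2) applies whenever $\beta\ge\bar\beta/2$. By Chebyshev's inequality, this fails with probability at most $4/(\bar\beta T)$, which adds at most $4/\bar\beta$ to the regret. ∎

### 4.2 Optimality of the Ratio

**Theorem 4.3.** *Let $\varepsilon\in(0,1]$, $T\ge8/\varepsilon$, and $\rho=1$. There is a distribution over second-price queries with $\mathbb E\,\mathsf{Opt}\ge\varepsilon T/4$ on which every algorithm that satisfies (2.1) almost surely has*
$$\mathbb ER\le\Big(\frac12+\varepsilon\Big)\mathbb E\,\mathsf{Opt}.$$
*This holds even if the algorithm knows the distribution and sees each price before bidding.*

*Proof.* With probability $\varepsilon/T$, a query is *free*: it has value $1$ and price $0$. Otherwise it is *costly*: it has value $1/2$ and price $1/2+1/T$. One free query finances all the others, so
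$$\mathbb E\,\mathsf{Opt}\ge(1-e^{-\varepsilon})\,T/2\ge\varepsilon(1-\varepsilon/2)\,T/2.$$

The algorithm cannot win a costly query before the first free one, since with positive probability no free query follows. A free query precedes round $t$ with probability at most $\varepsilon(t-1)/T$. Hence $\mathbb ER\le\varepsilon+\varepsilon T/4$, and the ratio is at most $(\frac12+\frac2T)(1+\varepsilon)\le\frac12+\varepsilon$. ∎

On this distribution, the strict algorithm of [FPW23] earns $O(1)$ in expectation. Placing a single free query last also shows that no positive ratio is possible in adversarial order.

## 5 Bidding with a Given Total Surplus

In this section there is no budget, and we assume that the bidder learns $u_t$ after any bid $b_t\ge v_t$. In second-price auctions this requires no extra feedback, because $u_t=g_t^+$.

A *release schedule* chooses $s_t\ge0$ from $u_1,\dots,u_t$ so that $\sum_{j\le t}s_j\le U_t$ on every input. Given such a schedule, we run Algorithm 3.1 with $e_t=c_t$ and $I_t=s_t$.

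**Lemma 5.1.** *The resulting algorithm is safe. If $U>0$, then*
$$\mathbb ER\ge\frac{\mathsf{Opt}}U\;\mathbb E\sum_t\min\{s_t,\beta\}-O(\mathsf{Err}).$$

*Proof.* No round is shaded, and $\sum_{j\le t}(s_j-c_j)\le\sum_{j\le t}g_j$, so the rule is admissible. Condition (3.2) holds with $J_t=\min\{s_t,\beta\}$, $z=\beta/a$, and $\delta=2/L$. Apply Proposition 3.1 and use $\omega_t(\beta-J_t)\le\frac a\beta(\beta-J_t)$. ∎

### 5.1 The Exact Ratio with a Forecast

Suppose the bidder receives a forecast $k>0$ of the total surplus. It must remain safe on all inputs, and we evaluate its reward on inputs with $U=k$.

For a probability vector $q$ and independent uniform times $\tau_i\in[0,1]$, let
$$D(q)=\mathbb E\sup_{\tau\in[0,1]}\Big(\tau-\sum_iq_i\mathbf 1\{\tau_i\le\tau\}\Big).\tag{5.1}$$
Let $q^k$ have $\lfloor k\rfloor$ entries equal to $1/k$, with any remaining mass in one further entry. Define
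$$\gamma(k)=1-D(q^k).\tag{5.2}$$

For $k\le1$, this gives $\gamma(k)=1/2$. For integer $k$, $D(q^k)$ is the mean of the one-sided Kolmogorov–Smirnov statistic of $k$ samples, which equals $Q(k)/(2k)$ [BP58]. The classical estimate $Q(k)\sim\sqrt{\pi k/2}$ gives the asymptotics in Theorem 1.2.

**Theorem 5.2.** *Fix $k>0$.*

1. *The schedule $s_t=\min\{k/T,\ U_t-\sum_{j<t}s_j\}$ yields $\mathbb ER\ge\gamma(k)\mathsf{Opt}-O(\mathsf{Err})$ whenever $U=k$.*
2. *As $T\to\infty$, there are second-price inputs with $U=k$ and $\mathsf{Opt}=\Theta(T)$ on which every safe algorithm has $\mathbb ER\le(\gamma(k)+o(1))\mathsf{Opt}$.*

*Proof.* Let $\Delta=\max_{0\le t\le T}(t/T-U_t/k)$, and let $q$ list the surpluses of the queries divided by $k$. Generate the random order by sorting independent uniform times $\tau_i$.

*Part 1.* By induction on $t$, we have $\sum_{j\le t}s_j=\min_{0\le i\le t}\big(U_i+(t-i)k/T\big)$. Thus $\sum_ts_t=k(1-\Delta)$. Since $s_t\le\beta$, Lemma 5.1 gives
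$$\mathbb ER\ge(1-\mathbb E\Delta)\mathsf{Opt}-O(\mathsf{Err}).$$

The sorted times are independent of the permutation, and the $t$-th has mean $t/(T+1)$. Evaluate the expression in (5.1) at these times and at $0$. Jensen's inequality, conditional on the permutation, then gives $\mathbb E\Delta\le D(q)+1/T$.

The function $D$ is convex, symmetric, and unchanged by appending zeros. The vector $q$ lies in the polytope $\{q\in[0,1/k]^T:\sum_iq_i=1\}$, whose vertices are the permutations of $q^k$ padded with zeros. Therefore $D(q)\le D(q^k)$. Since $\mathsf{Opt}/T\le1$, Part 1 follows.

*Part 2.* Take $\lceil k\rceil$ queries with price $0$ and values $kq_i^k$. Give every other query value $1/2$ and price $1/2+k/T$. Then $U=k$ and winning everything is feasible, so $\mathsf{Opt}\ge(T-\lceil k\rceil)/2$.

A safe algorithm wins at most $TU_t/k$ of the overpriced queries in the first $t$ rounds, and at most $T-t$ afterwards. Minimizing over $t$ gives $R\le k+T(1-\Delta)/2$.

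Let $F_T$ be the empirical distribution function of all $T$ times. Taking $t=TF_T(\tau)$ in the definition of $\Delta$ shows that
$$\mathbb E\Delta\ge D(q^k)-\mathbb E\sup_\tau|F_T(\tau)-\tau|.$$
The last term tends to zero by the Glivenko–Cantelli theorem. ∎

### 5.2 Bidding Without a Forecast

Without a forecast, the annuity is suited to rare surplus, while releasing at the empirical rate is suited to frequent surplus. One input can contain both kinds. We therefore slice the surplus into layers and treat each layer separately.

Let $K=576$. For each $y\in(0,1)$, let $N_t(y)=|\{j\le t:u_j>y\}|$ and $A_t(y)=\min\{N_t(y),K\}$. Suppressing $y$, define
$$\sigma_t=\min\Big\{\frac{N_t}t,\ \ N_t-\sum_{j<t}\sigma_j-A_t\frac{T-t}T\Big\},\qquad s_t=\int_0^1\sigma_t(y)\,dy.\tag{5.3}$$
Each layer releases at its empirical rate, subject to reserving an annuity for its first $K$ arrivals. The integral is a sum of at most $t+1$ terms.

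**Theorem 5.3.** *Rule (5.3) is a release schedule. Whenever $U>0$, it yields*
$$\mathbb ER\ge\max\Big\{\frac12,\ 1-\frac{18}{\sqrt U}\Big\}\,\mathsf{Opt}-O(\mathsf{Err}).$$

The proof is in Appendix C. By Theorem 5.2, this ratio is optimal for $U\le1$, and its distance from $1$ has the optimal order as $U$ grows.

## Appendix A: Proof of the Sampling Bound

We use three standard results. Below, $\epsilon_j$ are independent uniform signs.

- *Hoeffding's comparison* [VW96, Proposition A.1.9]. The expectation of a convex function of a sum of $n$ vectors drawn from a finite list is no larger without replacement than with replacement.
- *Symmetrization* [SB14, Lemma 26.2]. For i.i.d. $Z_j$, we have $\mathbb E\sup_h\sum_j(\mathbb Eh(Z_j)-h(Z_j))\le2\,\mathbb E\sup_h\sum_j\epsilon_jh(Z_j)$.
- *Contraction* [SB14, Lemma 26.9]. For bounded $S\subset\mathbb R^n$ and $1$-Lipschitz $\psi_j$, we have $\mathbb E\sup_{y\in S}\sum_j\epsilon_j\psi_j(y_j)\le\mathbb E\sup_{y\in S}\sum_j\epsilon_jy_j$.

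*Proof of Lemma 3.4.* Let $n=n_t$. The first two results give
$$\mathbb E\xi_t\le\frac2n\,\mathbb E\sup_{\lambda,\mu}\sum_{j=1}^n\epsilon_j\varphi_j(\lambda,\mu),$$
where the $n$ queries are now drawn with replacement. Put $X_j(\lambda)=(f_j^*-\lambda c_j^*)^+$ and $Y_j(\mu)=(f_j^*-\mu p_j^*)^+$. Then $\varphi_j=(X_j+Y_j-f_j^*)^+$. By contraction, the expected supremum is at most
$$\mathbb E\sup_\lambda\sum_j\epsilon_jX_j(\lambda)+\mathbb E\sup_\mu\sum_j\epsilon_jY_j(\mu).$$

Condition on the sample, discard the terms with $f_j^*=0$, and sort the rest by increasing $c_j^*/f_j^*$. For every $\lambda$, we have $X_j(\lambda)=\theta_jf_j^*$ with $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. Summation by parts bounds $\sum_j\epsilon_jX_j(\lambda)$ by $\max_i|\sum_{j\le i}\epsilon_jf_j^*|$. By Doob's inequality, this maximum has conditional mean at most $2(\sum_j(f_j^*)^2)^{1/2}$. Since $f_j^*\le1$, averaging over the sample gives at most $2\sqrt{na}$.

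The same bound holds for the $Y_j$. Hence $\mathbb E\xi_t\le8\sqrt{a/n_t}$, and summing over $t$ gives $16\sqrt{aT}$. ∎

For the positive parts used in (3.4), take $\lambda=\mu=0$ in the definition of $\xi_t$. This gives $\xi_t\ge a-\mathbb E_tf_t^*$, so $\xi_t^+\le\xi_t+|a-\mathbb E_tf_t^*|$. Fact 2.1 then yields $\sum_t\mathbb E\xi_t^+\le18\sqrt{\mathsf{Opt}}$.

## Appendix B: Proof of the Regret Bound

*Proof of Theorem 4.1(2).* We apply Proposition 3.1 with
$$z=\frac1T,\qquad\delta=\frac2{\beta L},\qquad J_t=g_t^+-w_t\mathbf 1\{B_t<z\}.$$

If $w_t=0$ or $B_t<z$, then $J_t=d_t$ and $z+J_t\le2\le\delta L\beta/a$, so (3.2) holds. Otherwise $I_t\ge d_t=\eta B_t$ and $z\le B_t$. The left side of (3.1) is then at least $\eta L/3\ge1/\beta\ge\omega_tJ_t$. So (3.1) holds in every round.

Since $g_t^++c_t-e_t=u_t$, it remains to bound
$$\mathbb E\sum_t\omega_t(\beta-u_t)+\mathbb E\sum_t\omega_tw_t\mathbf 1\{B_t<z\}.$$
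By Fact 2.1 and $\omega_t\le1/\beta$, the first term is at most
$$\frac1\beta\sum_t\mathbb E|\beta-\mathbb E_tu_t|\le\sum_t\frac1{\sqrt{\beta n_t}}\le2\sqrt{\frac T\beta}\le\frac T{\beta L}+L.$$

For the second term, let $t$ be the last round with $B_t<z$. If $t\ge2$, then $B_t\ge s_{t-1}$, so $\sum_{j\le t-2}w_j<1$. In all cases $\sum_{j\le t}w_j\le3$. The second term is therefore at most $3/\beta\le L$.

The remaining losses in Proposition 3.1 are $\delta\,\mathsf{Opt}\le2T/(\beta L)$, $L\log(1+U/z)\le L\log(1+T^2)$, and $O(\mathsf{Err})=O(T/L+L\log T)$. ∎

## Appendix C: Proof for Bidding Without a Forecast

*Proof of Theorem 5.3.* Fix a layer $y$, and let $m=N_T$, which does not depend on the order.

**Feasibility.** By (5.3), we have $N_t-\sum_{j\le t}\sigma_j\ge A_t(T-t)/T$ for all $t\ge0$. Also $N_t-N_{t-1}\ge A_t-A_{t-1}\ge0$. So the second argument of the minimum in (5.3) is at least
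$$A_{t-1}\frac{T-t+1}T+(A_t-A_{t-1})-A_t\frac{T-t}T\ge\frac{A_t}T.$$
Hence $\sigma_t\ge A_t/T\ge0$ and $\sum_{j\le t}\sigma_j\le N_t$. Since $\int_0^1N_t(y)\,dy=U_t$, rule (5.3) is a release schedule.

**One layer.** Let $G=\sum_t\min\{\sigma_t,m/T\}$. We claim that
$$m-\mathbb EG\le\min\{m/2,\ 18\sqrt m\}.\tag{C.1}$$
If $m\le K$, then $G\ge\sum_tN_t/T$, whose mean is at least $m/2$. The claim follows because $m/2\le12\sqrt m$ in this range.

Now suppose $m>K$, and set
$$Z_t=N_t-\frac{mt}T,\qquad X=\max_t|Z_t|,\qquad Y=\sum_{t=1}^T\frac{|Z_t|}t.$$
Let $i$ be the last round in which the second argument in (5.3) attains the minimum, with $i=0$ if there is none. Writing $\theta=i/T$, we have
$$\sum_t\sigma_t=N_i-A_i(1-\theta)+\sum_{t>i}\frac{N_t}t.$$
The last sum is at least $m(1-\theta)-\sum_t(-Z_t)^+/t$. Since $\sigma_t\le N_t/t$, truncating each $\sigma_t$ at $m/T$ removes at most $\sum_tZ_t^+/t$. Therefore
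$$G\ge N_i-A_i(1-\theta)+m(1-\theta)-Y.$$
The map $N\mapsto N-(1-\theta)\min\{N,K\}$ is $1$-Lipschitz, so replacing $N_i$ by $m\theta$ costs at most $X$. This gives
$$G\ge m-\min\{m/4,K\}-X-Y.$$

Fact 2.1 gives $\mathbb EY\le\sum_t\sqrt{m/(Tt)}\le2\sqrt m$. To bound $X$, note that $Z_t/(T-t)$ is a martingale for $t<T$. With $h=\lfloor T/2\rfloor$, Doob's inequality and Fact 2.1 give
$$\mathbb E\max_{t\le h}Z_t^2\le\frac{4T^2}{(T-h)^2}\,\mathbb EZ_h^2\le8m.$$
Reversing the order gives the same bound for $t\ge T-h$, so $\mathbb EX\le4\sqrt m$. Thus
$$m-\mathbb EG\le\min\{m/4,K\}+6\sqrt m.$$
For $m>576$, we have $6\sqrt m\le m/4$ and $\min\{m/4,K\}\le\sqrt{Km}/2=12\sqrt m$. This proves (C.1).

**Combining the layers.** Since $\int_0^1m(y)\,dy=U$, we have $\min\{s_t,\beta\}\ge\int_0^1\min\{\sigma_t(y),m(y)/T\}\,dy$. By (C.1) and Jensen's inequality,
$$\mathbb E\sum_t\min\{s_t,\beta\}\ge U-\min\{U/2,\ 18\sqrt U\}.$$
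Lemma 5.1 completes the proof. ∎
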